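\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{The Hamming Bound Is Tight to First Order for High-Rate Codes Assisted by Commuting-Operator Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At high rate, the Hamming and Gilbert--Varshamov bounds on the redundancy of a code differ by a factor of two, with or without entanglement assistance. We close this gap for codes assisted by unlimited entanglement in the commuting-operator model. For every alphabet size $q$ there is a constant $C$ such that, whenever $n\ge Ct$, some such code of length $n$ corrects $t$ errors with certainty and has size within a factor $(\ln(n/t))^{Ct}$ of the Hamming bound, which remains valid in this model. The same holds for quantum codes. For fixed $t$ the optimal redundancy for classical messages is therefore $t\log_q n+O(\log\log n)$ over every alphabet. For every sufficiently small relative distance, the asymptotic rate exceeds the Gilbert--Varshamov rate.

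The codes come from a trace defined by a sum over internally $4$-connected planar graphs. The sum converges almost up to the sphere-packing density because such graphs are nearly Hamiltonian. The shared state is infinite-dimensional and need not have tensor-product form. No existence claim is made for finitely many ebits.
\end{abstract}

\section{Introduction}

Entanglement shared by a sender and a receiver enlarges the class of available error-correcting codes~\cite{BDH06}. A basic question is how much redundancy is still needed to correct $t$ errors. Let $V_q(n,t)=\sum_{i\le t}\binom ni(q-1)^i$. Lai and Ashikhmin~\cite{LA18} studied general, possibly nonadditive, entanglement-assisted (EA) qubit codes and derived linear programming bounds for them. For a maximal-entanglement code of dimension $K$, their Hamming bound reads
\[
K^2\,V_4(n,t)\le 4^n ,
\]
whereas their Gilbert--Varshamov (GV) bound gives codes with $K^2V_4(n,2t)$ of order $4^n$. When $t/n$ is small, the two redundancies differ by a factor of two. Later work has extended the upper bounds~\cite{GHW22,ZC26} and the constructions~\cite{DN26,MO26}, but this factor has remained.

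The gap is inherited from classical coding theory. For fixed $t$, the Hamming bound requires $t\log_q n-O(1)$ check symbols, and binary BCH codes attain it. Over $\mathbb F_q$, extended BCH codes have coefficient $\lceil(2t-1)(q-1)/q\rceil$ in place of $t$. Improvements were given by Yekhanin and Dumer~\cite{YD04}, and Yekhanin~\cite{Yek26} recently obtained the coefficient $2t-2$ for every alphabet and $t\ge2$. To our knowledge, the coefficient $t$ has not been attained for any $q\ge3$ and $t\ge3$. When $t/n$ is a small constant, the factor of two is open even for binary codes, and the improvements of the GV bound in~\cite{JV04,YZ26} do not change the asymptotic rate.

In this paper we show that the Hamming bound gives the correct redundancy, to first order, when the parties may share unlimited entanglement in the commuting-operator model. In this model the operations of the two parties commute but need not act on separate tensor factors. It is strictly more general than the finite-dimensional model~\cite{JNVWY}. Let $M_q(n,t)$ be the largest number of classical messages that can be sent in $n$ symbols from an alphabet of size $q$, with this assistance, so that any $t$ errors are corrected with certainty. We prove (Theorem~\ref{thm:main}) that
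\[
\frac{q^n}{V_q(n,t)\,(\ln(n/t))^{Ct}}\le M_q(n,t)\le\frac{q^n}{V_q(n,t)}
\qquad(n\ge Ct),
\]
where $C$ depends only on $q$. The largest dimension of a quantum code on $n$ qudits in the same model is $\lfloor M_{q^2}(n,t)^{1/2}\rfloor$. The optimal redundancy is thus determined up to a factor $1+o(1)$ whenever $t=o(n)$.

The proof has three parts. First, we give a general criterion for the existence of projections of large trace with a prescribed orthogonality pattern (Theorem~\ref{thm:criterion}). The trace is a sum over planar graphs. An auxiliary sign on each vertex cancels the vertices of degree three, which allows the sum to be restricted to internally $4$-connected graphs without losing positivity. Second, we estimate the terms for the Hamming space. A closed walk of bounded length whose steps have weight at most $2t$ has only about $V_q(n,t)$ choices per step, since no coordinate can change exactly once. A robust form of Tutte's theorem that $4$-connected planar graphs are Hamiltonian~\cite{Tut56} transfers this estimate to every term. Third, we turn the projections into a code that never fails (Lemma~\ref{lem:exact}).

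Entanglement is known to help zero-error communication over specially chosen classical channels~\cite{CLMW10,LMMOR12}. The projections we construct are those that define the tracial rank of a graph~\cite{PSSTW16}, and Lemma~\ref{lem:exact} produces an infinite-dimensional version of the entangled colorings of~\cite{BBLPS15}. Samorodnitsky's lower bound on Delsarte's program~\cite{Sam01} shows that the binary linear programming bound cannot improve the first-order Hamming redundancy, but it produces no codes. Slofstra and Zhang~\cite{SZ24} used planarity in a different way to obtain commuting-operator solutions of linear systems. Traces given by planar sums are familiar from matrix models~\cite{GMS06}, and our diagrams are the planar bi-labeled graphs of~\cite{MR20}. We take the idea of factoring a moment matrix at the leftmost and rightmost minimum separators from Barak \emph{et al.}~\cite{BHKKMP19}.

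Section~\ref{sec:prelim} collects notation and three facts about planar graphs. Section~\ref{sec:codes} defines the codes, states the main theorem, and reduces it to the construction of projections. The general criterion is proved in Section~\ref{sec:trace} and applied to the Hamming space in Section~\ref{sec:hamming}. A discussion closes the paper.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The Hamming distance is $d(x,y)$, and $\|\cdot\|$ is the operator norm. A \emph{POVM} is a finite family of positive operators with sum $1$. A \emph{tracial algebra} $(\cM,\tau)$ is a von Neumann algebra with a faithful normal tracial state. For a function $f$ on a finite abelian group $X$ we put $\hat f(\chi)=\sum_xf(x)\overline{\chi(x)}$, so that $f=|X|^{-1}\sum_\chi\hat f(\chi)\chi$.

\subsection{Planar Graphs}

Graphs are finite and simple, and $v(G)$ is the number of vertices of $G$. For a vertex set $U$, let $N(U)$ be the set of vertices outside $U$ that have a neighbor in $U$.

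\begin{definition}
A graph is \emph{anchored at} a vertex set $T$ if $|N(U)|\ge4$ for every nonempty vertex set $U$ disjoint from $T$.
\end{definition}

In particular, every component then meets $T$. Besides Menger's theorem, we use the following published results.

\begin{itemize}
\item[(P1)] (Sanders~\cite{San97}.) Let $G$ be a $2$-connected plane graph, $e$ an edge of its outer cycle, and $x,y$ distinct vertices. There is a path $P$ from $x$ to $y$ through $e$ such that every component of $G-V(P)$ has at most three neighbors on $P$, and at most two if it contains a vertex of the outer cycle.

\item[(P2)] (Frederickson~\cite{Fre87}, by repeated use of the planar separator theorem.) There is a constant $C_1$ such that, for $0<\eta\le1$, every planar graph $G$ is a union of subgraphs $G_i$ with $v(G_i)\le C_1/\eta^2$ and $\sum_iv(G_i)\le(1+\eta)v(G)$.

\item[(P3)] (Tutte~\cite{Tut63}.) There are at most $12^e$ rooted planar maps with $e$ edges.
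\end{itemize}

If $xy$ is an edge other than $e$ in (P1), then $P+xy$ is a cycle. We call it a \emph{Tutte cycle} through $e$ and $xy$.

\section{Entanglement-Assisted Codes with Commuting Operators}\label{sec:codes}

A \emph{resource} consists of a unit vector $\psi$ in a Hilbert space and two commuting von Neumann algebras $\cA$ and $\cB$ on that space, which belong to Alice and Bob. As in~\cite{LA18}, errors affect only the transmitted symbols. Let $\Sigma$ be an alphabet of size $q\ge2$.

\begin{definition}
An \emph{EA classical code} with $M$ messages that corrects $t$ errors consists of a resource, a POVM $\{A_{m,x}\}_{x\in\Sigma^n}\subset\cA$ for each message $m$, and a POVM $\{B_{y,m}\}_m\subset\cB$ for each $y\in\Sigma^n$, such that
\[
\langle\psi,A_{m,x}B_{y,m'}\psi\rangle=0\qquad\text{if }m\ne m'\text{ and }d(x,y)\le t .
\]
An \emph{EA quantum code} of dimension $K$ that corrects $t$ errors consists of a resource, an encoder whose Kraus operators are $q^n\times K$ matrices over $\cA$, and a decoder whose Kraus operators are $K\times q^n$ matrices over $\cB$. Encoding, applying any Pauli error of weight at most $t$, decoding, and discarding the resource must give the identity channel on $\mathbb C^K$.

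The largest possible $M$ and $K$, over all resources, are denoted by $M_q(n,t)$ and $K_q(n,t)$.
\end{definition}

The $((n,K,2t+1;c))$ codes of~\cite{LA18} are EA quantum codes whose resource is $c$ ebits. The next lemma is standard, and we include its proof to show that it holds in this model.

\begin{lemma}\label{lem:basic}
$M_q(n,t)\le q^n/V_q(n,t)$ and $K_q(n,t)=\lfloor M_{q^2}(n,t)^{1/2}\rfloor$.
\end{lemma}

\begin{proof}
For every $y$,
\[
1\ge\sum_m\sum_{x:\,d(x,y)\le t}\langle\psi,A_{m,x}B_{y,m}\psi\rangle
=\sum_m\sum_{x:\,d(x,y)\le t}\langle\psi,A_{m,x}\psi\rangle .
\]
Summing over $y$ gives $q^n\ge MV_q(n,t)$.

For the second claim, add finitely many maximally entangled pairs to the resource. Given a classical code with $K^2$ messages over $q^2$ letters, Alice teleports her input, encodes the teleportation outcome, and sends each letter in one qudit by superdense coding. An error on $t$ qudits changes at most $t$ letters. Conversely, given a quantum code, Alice puts one of $K^2$ messages into $\mathbb C^K$ by superdense coding, encodes, and teleports each qudit. Changing at most $t$ teleportation outcomes causes a Pauli error of weight at most $t$.
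\end{proof}

\begin{theorem}\label{thm:main}
For every $q\ge2$ there is a constant $C$ such that, for all $t\ge1$ and $n\ge Ct$,
\[
\frac{q^n}{V_q(n,t)\,(\ln(n/t))^{Ct}}\le M_q(n,t)\le\frac{q^n}{V_q(n,t)} .
\]
\end{theorem}

The proof is completed in Section~\ref{sec:hamming}. Lemma~\ref{lem:basic} and the usual estimates of $V_q(n,t)$ give the following consequences, in which $H_q$ is the $q$-ary entropy function.

\begin{corollary}
Fix $q\ge2$ and allow unlimited commuting-operator entanglement.
\begin{enumerate}
\item For fixed $t$ and $n\to\infty$,
\[
n-\log_qM_q(n,t)=t\log_qn+O(\log\log n),\qquad
n-\log_qK_q(n,t)=\tfrac t2\log_qn+O(\log\log n).
\]
\item For sufficiently small $\delta>0$ and $t=\lfloor\delta n/2\rfloor$, every limit point of the optimal rate as $n\to\infty$ is
\[
1-H_q(\delta/2)-O\bigl(\delta\log\log(1/\delta)\bigr)
\]
for classical codes. The same holds for quantum codes with $H_{q^2}$ in place of $H_q$. These rates exceed the GV rates $1-H_q(\delta)$ and $1-H_{q^2}(\delta)$, respectively.
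\end{enumerate}
\end{corollary}

We will construct projections $P_x$ that are orthogonal for nearby words. If Alice measures $P_x$ on many copies of the resource, she succeeds on some copy with high probability, but not with certainty. The next lemma removes this failure.

\begin{lemma}\label{lem:exact}
Let $G$ be a graph with vertex set $X$. Suppose that $P_x$, $x\in X$, are projections of trace $p>0$ in a tracial algebra $\cM$, with $P_xP_y=0$ for every edge $xy$. Put $J=\lceil p^{-1}\ln(2|X|^3)\rceil$. Then there are a semifinite von Neumann algebra $(\cN,\Tr)$ and positive elements $\rho\ne0$ and $\rho_{x,c}$ of $L^1(\cN)$, where $c$ ranges over $J+4$ colors, such that
\begin{enumerate}
\item $\sum_c\rho_{x,c}=\rho$ for every $x$;
\item $\rho_{x,c}$ and $\rho_{y,c}$ have orthogonal supports for every edge $xy$ and every $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
In $\cK=\cM^{\otimes J}$ put
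\[
E_{x,c}=(1-P_x)^{\otimes(c-1)}\otimes P_x\otimes1^{\otimes(J-c)}\quad(1\le c\le J),\qquad F_x=(1-P_x)^{\otimes J}.
\]
Then $\sum_cE_{x,c}+F_x=1$, and $E_{x,c}E_{y,c}=0$ on edges. The projection $f=\bigvee_xF_x$ satisfies $\tau(f)\le|X|e^{-pJ}\le1/(2|X|^2)$.

Let $\cF=\bigoplus_{k\ge0}(\mathbb C^X)^{\otimes k}$, and let $\pi_k$ be the projection onto the $k$th summand. Put $w_x=|X|^{1/2}e_x-|X|^{-1/2}\sum_ye_y$ and $U_x\zeta=\zeta\otimes w_x$. Then $U_x^*U_y=-1$ for $x\ne y$, and $U_x\pi_kU_x^*\le|X|\pi_{k+1}$. Let $\cN$ be the tensor product of $B(\cF)$ with copies of $\cK$ numbered $0,1,2,\dots$, and let a superscript $(k)$ refer to the $k$th copy. Define
\[
\rho_k=|X|^k\pi_kf^{(0)}\cdots f^{(k-1)},\qquad\rho=\sum_{k\ge0}\rho_k .
\]
Since $\Tr\rho_k=(|X|^2\tau(f))^k\le2^{-k}$, the sum converges in $L^1(\cN)$.

Define recursively
\[
R_{x,0}=\rho_0,\qquad R_{x,k+1}=\rho_{k+1}-U_xR_{x,k}F_x^{(k)}U_x^* .
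\]
The operator $R_{x,k}$ involves only the copies numbered below $k$, so it commutes with the $k$th copy. If $0\le R_{x,k}\le\rho_k$, then
$0\le U_xR_{x,k}F_x^{(k)}U_x^*\le U_x\rho_kf^{(k)}U_x^*\le\rho_{k+1}$.
Hence $0\le R_{x,k}\le\rho_k$ for all $k$. For the colors $1\le c\le J$ and the four colors $(\sigma,i)\in\{\pm1\}\times\{0,1\}$ put
\[
\rho_{x,c}=\sum_kR_{x,k}E_{x,c}^{(k)},\qquad
\rho_{x,(\sigma,i)}=\frac12\sum_{k\equiv i\ (2)}(1+\sigma U_x)R_{x,k}F_x^{(k)}(1+\sigma U_x)^* .
\]
The terms linear in $\sigma$ cancel in the sum over all colors, which therefore equals
$\sum_k\bigl(R_{x,k}+U_xR_{x,k}F_x^{(k)}U_x^*\bigr)=\rho$.

The support of $\rho_{x,c}$ lies under $\sum_k\pi_kE_{x,c}^{(k)}$, and these projections are orthogonal on edges. Put $\Pi_i=\sum_{k\equiv i\ (2)}\pi_k$. The support of $\rho_{x,(\sigma,i)}$ lies in the closed range of $(1+\sigma U_x)\Pi_i$. Since $U_x$ changes the parity of $k$, for $x\ne y$ we have
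\[
\Pi_i(1+\sigma U_x)^*(1+\sigma U_y)\Pi_i=\Pi_i(1+U_x^*U_y)\Pi_i=0 .\qedhere
\]
\end{proof}

\section{Traces from Planar Diagrams}\label{sec:trace}

\subsection{Diagrams and the Criterion}

\begin{definition}
A \emph{$(k,l)$-diagram} is a graph $\Gamma$ with a list $a_1,\dots,a_k$ of \emph{left} vertices and a list $b_1,\dots,b_l$ of \emph{right} vertices. Repetitions within and between the lists are allowed. It must be possible to draw $\Gamma$ inside a rectangle, without crossings, together with arcs called \emph{legs} that join $a_1,\dots,a_k$ to distinct points of the left side and $b_1,\dots,b_l$ to distinct points of the right side, in order from the top. Vertices in neither list are \emph{inner}. The diagram is \emph{anchored} if it is anchored at its set of left and right vertices.
\end{definition}

Diagrams are taken up to isomorphisms that preserve the two lists. The drawing is not part of the data. An anchored diagram, its legs, and the boundary of the rectangle form a connected plane map. By (P3) there is an absolute constant $C_0\ge1$ such that
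\begin{equation}\label{eq:count}
\#\{\text{anchored $(k,l)$-diagrams with $v$ vertices}\}\le C_0^{\,v+k+l}.
\end{equation}

For a real symmetric matrix $h$ indexed by a finite set $X$, define the $X^k\times X^l$ matrix
\[
[\Gamma]_h(x,y)=\sum_{\substack{f:V(\Gamma)\to X\\ f(a_i)=x_i,\ f(b_i)=y_i}}\ \prod_{uv\in E(\Gamma)}h(f(u),f(v)).
\]
The mirror image $\Gamma^*$ has the transposed matrix. The \emph{product} $\Gamma\Gamma'$ is obtained by identifying the right list of $\Gamma$ with the left list of $\Gamma'$. We call the identified vertices a \emph{seam}. We form products only when these lists have no repetitions and no double edge arises. Then $\Gamma\Gamma'$ is a diagram and $[\Gamma\Gamma']_h=[\Gamma]_h[\Gamma']_h$.

\begin{theorem}\label{thm:criterion}
There is an absolute constant $c_0>0$ with the following property. Let $h$ be a real symmetric matrix on a finite set $X$, with entries in $[-1,1]$ and diagonal entries $-1$. Suppose that $\|h\|\le\Theta$, and that for all $k,l$ there is a finite $C_{k,l}$ such that
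\begin{equation}\label{eq:hyp}
\bigl|[\Gamma]_h(x,y)\bigr|\le C_{k,l}\,\Theta^{v(\Gamma)}
\end{equation}
for all anchored $(k,l)$-diagrams $\Gamma$ and all $x,y$. Then some tracial algebra contains projections $P_x$, $x\in X$, of trace $c_0/\Theta$ such that $P_xP_y=0$ whenever $x\ne y$ and $h(x,y)=-1$.
\end{theorem}

The constants $C_{k,l}$ may depend on $h$. The rest of this section proves the theorem. Put
\[
c_0=\frac1{96\,C_0^{10}},\qquad p=\frac{c_0}\Theta,\qquad
\Omega=X\times\{\pm1\},\qquad H\bigl((x,\sigma),(y,\sigma')\bigr)=\sigma\sigma'h(x,y),
\]
and write $[\Gamma]=[\Gamma]_H$. The matrix $H$ satisfies the hypotheses of the theorem with $2\Theta$ in place of $\Theta$. By~\eqref{eq:count}, the series $\sum p^{v(\Gamma)}[\Gamma]$ converges absolutely over any set of anchored $(k,l)$-diagrams. Summing over the sign at one vertex shows that
\begin{equation}\label{eq:odd}
[\Gamma]=0\quad\text{if $\Gamma$ has an inner vertex of degree three.}
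\end{equation}

\subsection{Decomposition at Minimum Separators}

A \emph{separator} of a diagram is a vertex set that meets every path from a left vertex to a right vertex, including one-vertex paths. The \emph{width} $j$ is the least size of a separator. By Menger's theorem there are $j$ disjoint left--right paths. We fix such paths and call them \emph{strands}. A minimum separator consists of one vertex from each strand. Extended by legs, the strands are disjoint curves across the rectangle, so they are ordered from top to bottom.

\begin{lemma}\label{lem:seam}
Let $\Gamma$ be a product of anchored diagrams. Suppose that $\Gamma$ has width $j$ and that every seam has $j$ vertices. Then either $\Gamma$ is anchored, or some inner vertex on a seam has degree two or three.
\end{lemma}

\begin{proof}
Let $U$ be a minimal nonempty set of inner vertices with $|N(U)|\le3$. It is connected. Since the factors are anchored, $U$ contains a vertex $u$ of some seam $Z$. Let $V_-$ and $V_+$ be the sets of vertices strictly to the left and right of $Z$. No edge joins them.

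A strand that meets $U$ contains two vertices of $N(U)$, because its ends are not inner. So only one strand meets $U$, and $U\cap Z=\{u\}$. This strand contains a vertex of $N(U)\cap V_-$ and a vertex of $N(U)\cap V_+$. The neighbors of $U\cap V_-$ lie in $\{u\}\cup(N(U)\setminus V_+)$, which has at most three elements. By minimality $U\cap V_-$ is empty, and likewise $U\cap V_+$ is empty. Thus $U=\{u\}$, and $u$ has degree two or three.
\end{proof}

A \emph{$j$-funnel} is an anchored $(k,j)$-diagram, for any $k$, whose right vertices are distinct, are pairwise nonadjacent, and form its only separator of size at most $j$. A \emph{$j$-strip} is an anchored $(j,j)$-diagram of width $j$. In a strip the $i$th strand joins $a_i$ to $b_i$.

\begin{lemma}\label{lem:decomp}
The map $(L,S,R)\mapsto LSR^*$, where $L,R$ are $j$-funnels and $S$ is a $j$-strip, is injective. Its image contains every anchored diagram of width $j$. Every other diagram $\Gamma$ in its image has $[\Gamma]=0$.
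\end{lemma}

\begin{proof}
Let $Z,Z'$ be minimum separators of a diagram. Taking the earlier of their two vertices on each strand gives a separator. Indeed, suppose a left--right path avoids this set, and let $u$ be its first vertex in $Z\cup Z'$, say $u\in Z$. Following the path to $u$ and then the strand of $u$ avoids $Z'$, which is impossible. So there is a leftmost minimum separator $Z_-$, and similarly a rightmost one $Z_+$.

Let $\Gamma$ be anchored of width $j$. Let $V_-$ be the set of vertices reachable from the left vertices in $\Gamma-Z_-$, and define $V_+$ from the right vertices and $Z_+$. The set $V_-$ misses $Z_+$, since otherwise a strand would continue a path to the right side avoiding $Z_-$. Hence it also misses $V_+$. Symmetrically, $V_+$ misses $Z_-$. Let $L$ be the graph induced on $V_-\cup Z_-$ without the edges inside $Z_-$. Define $R^*$ symmetrically, and put $S=\Gamma-V_--V_+$. List $Z_-$ and $Z_+$ in the order of the strands.

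These three graphs are diagrams, because their new legs can be drawn along the deleted parts of the strands. They are anchored, because their inner vertices are inner in $\Gamma$ and keep their neighbors. Each has width $j$. A separator of $L$ is a separator of $\Gamma$, so the choice of $Z_-$ makes $L$ a funnel. The same holds for $R$, and $\Gamma=LSR^*$.

Conversely, let $\Gamma=LSR^*$ for any triple. Concatenating strands shows that $\Gamma$ has width $j$. Its leftmost minimum separator lies in $L$ and is a separator of $L$, so it is the first seam $Z$. A component of $L-Z$ with no left vertex would avoid the strands. By planarity it would have at most two neighbors, so there is no such component. Hence $L-Z$ is exactly the part of $\Gamma-Z$ reachable from the left vertices. The order of $Z$ is determined by the left legs at the starts of the strands. Thus $\Gamma$ determines $L$, similarly $R$, and then $S$.

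Finally, suppose that $\Gamma=LSR^*$ is not anchored. Let $u$ be the vertex given by Lemma~\ref{lem:seam}, say on the first seam. If $u$ had degree two, replacing it by its predecessor on its strand would give a second separator of $L$ of size $j$. So $u$ has degree three, and~\eqref{eq:odd} applies.
\end{proof}

\subsection{Positivity of the Sum over Strips}

\begin{lemma}\label{lem:norm}
Every $j$-strip $S$ satisfies $\|[S]\|\le(2\Theta)^{v(S)-j}$.
\end{lemma}

\begin{proof}
We use induction on the number of edges. An edge between two left vertices, or between two right vertices, multiplies the matrix by a diagonal matrix of norm at most one. Deleting it leaves a strip. Next suppose that $a_i\ne b_i$ and that $a_i$ has degree one. Deleting $a_i$ and putting its neighbor in its place in the list leaves a strip $S'$. The matrix $[S]$ is the product of $H$, acting on the $i$th tensor factor, and $[S']$. Since $\|H\|\le2\Theta$, the induction applies. The same argument applies to $b_i$.

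In the remaining case consider $\Gamma_m=(SS^*)^m$. It has no double edges and has width $j$. A vertex with $a_i=b_i$ is not inner in $\Gamma_m$, and every other seam vertex has degree at least $2+2$. By Lemma~\ref{lem:seam}, $\Gamma_m$ is anchored. Hence
\[
\|[S]\|^{2m}=\|[\Gamma_m]\|\le|\Omega|^jC_{j,j}\,(2\Theta)^{2m(v(S)-j)+j}.
\]
Take $2m$th roots and let $m\to\infty$.
\end{proof}

\begin{lemma}\label{lem:Q}
For every $j$, the matrix $Q_j=\sum_Sp^{v(S)-j}[S]$, summed over all $j$-strips, is positive semidefinite.
\end{lemma}

\begin{proof}
We have $Q_0=1$, so let $j\ge1$. Call an index $i$ \emph{fixed} if $a_i=b_i$, and call the pairs $a_ia_{i+1}$ and $b_ib_{i+1}$ \emph{rails}. Rails may be added or deleted freely as edges of a strip, since they can be drawn along the legs. Let $g_i$ be the diagonal matrix on $\Omega^j$ with entries $1+H(\xi_i,\xi_{i+1})\in[0,2]$. Summing over the presence of the rails between $i$ and $i+1$ gives a factor $g_i$ on each side. If both indices are fixed, the two rails coincide and there is a single factor $g_i$.

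The vertex at a fixed index and its two legs cut the rectangle in two. So a strip without rails falls into parts that overlap only at such vertices. A part with no nonfixed index has no inner vertices, because they would have at most two neighbors. The other parts correspond to the maximal intervals $I$ of nonfixed indices. Let $I^+$ be $I$ together with the adjacent indices in $\{1,\dots,j\}$. The part belonging to $I$ is a strip on $I^+$, without rails, whose set of nonfixed indices is $I$. Conversely, any choice of these parts can be stacked to give a strip.

Let $Y_I$ be the sum of $p^{v(S)-|I^+|}[S]$ over the possible parts $S$ for $I$, extended by the identity on the other tensor factors. It is symmetric, by mirror symmetry, and it preserves the coordinates outside $I$. Put
\[
g_I=\prod_{i:\,\{i,i+1\}\cap I\ne\emptyset}g_i,\qquad T_I=g_I^{1/2}Y_Ig_I^{1/2},\qquad g=\prod_{i=1}^{j-1}g_i .
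\]
Call a family of intervals \emph{separated} if any two of them have at least one index between them. The matrices $T_I$ of a separated family commute, and $g_i$ commutes with $T_I$ when $\{i,i+1\}$ misses $I$. Therefore
\begin{equation}\label{eq:Q}
Q_j=g^{1/2}\Bigl(\sum_{\mathcal I\text{ separated}}\ \prod_{I\in\mathcal I}T_I\Bigr)g^{1/2}.
\end{equation}

A part for $I$ has $m:=v(S)-|I^+|\ge|I|$, so it has at most $4m$ vertices and $6m$ legs. By~\eqref{eq:count}, Lemma~\ref{lem:norm}, and $2C_0^{10}p\Theta=1/48$,
\[
\|T_I\|\le2^{|I|+1}\sum_{m\ge|I|}48^{-m}\le6^{-|I|}.
\]

Let $\Phi_i$ be the sum in~\eqref{eq:Q} restricted to families inside $\{1,\dots,i\}$, with $\Phi_{-1}=\Phi_0=1$. Then
\[
\Phi_i=\Phi_{i-1}+\sum_{l=1}^i\Phi_{i-l-1}\,T_{[i-l+1,\,i]},
\]
and the two factors in each term commute. We claim that $\Phi_i\ge\frac12\Phi_{i-1}\ge0$. If this holds for smaller indices, then $0\le\Phi_{i-l-1}\le2^l\Phi_{i-1}$. The $l$th term is therefore at least $-6^{-l}\Phi_{i-l-1}\ge-3^{-l}\Phi_{i-1}$, and $\sum_{l\ge1}3^{-l}=\frac12$. This proves the claim. Hence $Q_j=g^{1/2}\Phi_jg^{1/2}\ge0$.
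\end{proof}

\subsection{Construction of the Trace}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Consider the free unital $*$-algebra on self-adjoint generators $P_\xi$, $\xi\in\Omega$. For $\xi\in\Omega^k$ put $w_\xi=P_{\xi_1}\cdots P_{\xi_k}$, and define a linear functional by
\[
\tau(w_\xi)=\sum_{\Gamma\text{ an anchored $(k,0)$-diagram}}p^{v(\Gamma)}[\Gamma](\xi).
\]
For $k=0$ the only diagram is empty, and for $k=1$ it is a single vertex. So $\tau(1)=1$ and every generator has trace $p$. Legs can be moved around the boundary of the rectangle, so $\tau$ is invariant under cyclic shifts of words. Thus $\tau$ is tracial.

For the same reason, $\tau(w_\xi w_\eta^*)$ is the sum of $p^{v(\Gamma)}[\Gamma](\xi,\eta)$ over the anchored $(k,l)$-diagrams, where $k,l$ are the lengths of $\xi,\eta$. Let $u_j(\xi)$ be the row vector $\sum_Lp^{v(L)}[L](\xi,\cdot)$, summed over the $j$-funnels with $k$ left legs. It vanishes for $j>k$. Since $v(LSR^*)=v(L)+v(S)+v(R)-2j$, Lemma~\ref{lem:decomp} gives
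\[
\tau(w_\xi w_\eta^*)=\sum_{j\ge0}p^{-j}\,u_j(\xi)\,Q_j\,u_j(\eta)^{\mathsf T}.
\]
By Lemma~\ref{lem:Q}, $\tau$ is positive.

Suppose that two consecutive letters of a word satisfy $H(\xi_i,\xi_{i+1})=-1$. Among the anchored diagrams with $a_i\ne a_{i+1}$, adding or deleting the edge $a_ia_{i+1}$ is an involution that changes the sign of the term. These diagrams cancel. The diagrams with $a_i=a_{i+1}$ contribute zero if $\xi_i\ne\xi_{i+1}$. If $\xi_i=\xi_{i+1}$, they contribute the trace of the word with one of the two letters removed. So $\tau$ vanishes on the two-sided ideal generated by the elements $P_\xi^2-P_\xi$, and by the elements $P_\xi P_\eta$ with $\xi\ne\eta$ and $H(\xi,\eta)=-1$.

In the GNS representation the generators are therefore orthogonal projections, and in particular bounded. They generate a tracial algebra. Take $P_x=P_{(x,+1)}$.
\end{proof}

\section{Codes Near the Hamming Bound}\label{sec:hamming}

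\subsection{Anchored Planar Graphs Have Few Ears}

Suppose that some vertices of a graph have been \emph{covered}. An \emph{ear} is a walk whose ends are covered, and possibly equal, and whose other vertices are distinct and uncovered. Adding the ear covers them. A walk $a,u,a$ along one edge and back is allowed.

\begin{lemma}\label{lem:ears}
Let $G$ be a planar graph anchored at $T$. Starting from one arbitrary vertex in each component, one can cover $G$ with at most $35|T|$ ears.
\end{lemma}

\begin{proof}
First let $G$ be $2$-connected. We show that $1+3|T|$ ears suffice. For a component $U$ of the uncovered vertices, let $G_U$ be the graph induced on $U\cup N(U)$, with all edges inside $N(U)$ added. We maintain the property that $|N(U)|\le3$ and $G_U$ is planar for every $U$. As the first ear take a Tutte cycle through the starting vertex. The property holds, because $G_U$ is a minor of $G$, obtained by contracting arcs of the cycle.

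Let $U$ be an uncovered component. Since $G$ is anchored, $U$ contains a vertex $z\in T$. Since $G$ is $2$-connected, $|N(U)|\ge2$ and $G_U$ is $2$-connected. Draw $G_U$ with an edge $ab$ inside $N(U)$ on the outer cycle. If $N(U)=\{a,b,c\}$, make this triangle the outer cycle, which is possible because $U$ is connected. Let $O$ be a Tutte cycle of $G_U$ through $ab$ and an edge at $z$.

The cycle $O$ contains $N(U)$. Indeed, suppose that $c\notin O$. The component of $G_U-V(O)$ containing $c$ then has only the neighbors $a$ and $b$. But a path from $c$ to $z$ through $U$ gives it a third neighbor.

Thus $N(U)$ divides $O$ into at most three arcs. Those that meet $U$ use only edges of $G$, and we add them as ears. Each new uncovered component $U'$ is a component of $G_U-V(O)$. It has at most three neighbors, and $G_{U'}$ is a minor of $G_U$. So the property is maintained. Each step covers a new vertex of $T$, which gives the bound $1+3|T|$.

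In general we may assume that $G$ is connected and has an edge. Consider the tree whose nodes are the blocks and the cut vertices. Mark each cut vertex in $T$, and each block containing a vertex of $T$ that is not a cut vertex. Every leaf is marked, since $G$ is anchored. So at most $2|T|$ nodes are marked or have degree at least three. Call these nodes \emph{special}.

There is no path block--cut vertex--block of nonspecial nodes. Otherwise the union of the two blocks, without the two outer cut vertices, would avoid $T$ and have two neighbors. So a chain of nonspecial nodes has at most three nodes. The tree therefore has at most $8|T|$ edges and at most $8|T|$ blocks. A block $B$ is anchored at the set $T_B$ of its vertices that are cut vertices or lie in $T$, and $\sum_B|T_B|\le9|T|$. Cover the blocks in order of their distance from the starting vertex. A block that is a single edge needs one ear. The total is at most $\sum_B(1+3|T_B|)\le35|T|$.
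\end{proof}

\subsection{Counting Labelings}

In this subsection and the next, $q$ is prime. Put
\begin{gather*}
r=2t,\qquad\lambda=\ln(n/r),\qquad D=(n/r)^r,\qquad s=\lceil C_1\lambda^2\rceil,\\
\omega=\lambda^{3r}D^{1/2},\qquad\Lambda=e^{71r}\omega .
\end{gather*}
We assume that $\lambda$ is larger than a constant depending on $q$, so that
\begin{equation}\label{eq:large}
4\lceil\lambda\rceil\le s,\qquad e\,q\,s\le\lambda^3,\qquad\omega\le\Lambda\le D .
\end{equation}

The number of colors in Lemma~\ref{lem:exact} involves the logarithm of the number of vertices, so we first pass to a quotient of $\mathbb F_q^n$. Take a maximal linear subspace with no nonzero word of weight at most $2rs$, and let $X$ be the quotient by it. The ball of radius $r$ about $0$ maps injectively onto a symmetric set $\cE\subset X$. By maximality, every coset contains a word of weight at most $2rs$. Hence $|X|\le|\cE|^{2s}$.

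\begin{lemma}\label{lem:walk}
For $1\le m\le s$, every element of $X$ is the sum of at most $\omega^m$ sequences in $\cE^m$. In particular $|\cE|\le\omega^2\le D^2$.
\end{lemma}

\begin{proof}
Two sums of $m$ words of weight at most $r$ that agree in $X$ agree in $\mathbb F_q^n$. So we count sequences with a given sum $y\in\mathbb F_q^n$. For $0<z\le1$ their number is at most $z^{-rm}\prod_{i=1}^n\kappa(y_i)$, where
\[
\kappa(a)=\sum_{\substack{u\in\mathbb F_q^m\\ u_1+\dots+u_m=a}}z^{\mathrm{wt}(u)}
=\frac{(1+(q-1)z)^m+(q\delta_{a,0}-1)(1-z)^m}q\le\kappa(0).
\]
No $u$ of weight one has sum zero. Taking $z=\sqrt{r/n}/(qm)$, we get
$\kappa(0)\le1+\sum_{i\ge2}(qmz)^i/i!\le1+r/n$.
The count is thus at most $e^r(qm)^{rm}D^{m/2}\le\omega^m$, by~\eqref{eq:large}. The last claim is the case $m=2$, $y=0$.
\end{proof}

For a graph $G$, consider the maps $f:V(G)\to X$ with $f(u)-f(v)\in\cE$ for all edges $uv$. Let $\nu(G)$ be their number up to translation of each component. Equivalently, $\nu(G)$ counts the possible families of differences along the edges.

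\begin{lemma}\label{lem:label}
If $G$ is planar and anchored at $T$, then $\nu(G)\le\Lambda^{v(G)}D^{35|T|}$.
\end{lemma}

\begin{proof}
Put $v=v(G)$. By (P2) with $\eta=1/\lambda$, write $G=\bigcup_iG_i$ with $v(G_i)\le s$ and $\sum_iv(G_i)\le(1+1/\lambda)v$. Let $T_i$ consist of the vertices of $G_i$ that lie in $T$ or in another of the subgraphs. Every other vertex of $G_i$ has all its edges in $G_i$, so $G_i$ is anchored at $T_i$. A vertex in $k\ge2$ subgraphs is counted $k\le2(k-1)$ times, so $\sum_i|T_i|\le|T|+2v/\lambda$.

By Lemma~\ref{lem:ears}, $G_i$ is covered by ears of total length at most $v(G_i)+35|T_i|$, each of length at most $s$. Given the labels of its ends, an ear of length $m$ has at most $\omega^m$ labelings, by Lemma~\ref{lem:walk}. Hence
\[
\nu(G)\le\prod_i\nu(G_i)\le\omega^{(1+71/\lambda)v+35|T|}.
\]
Finally, $\omega\le D$ and $D^{71/\lambda}=e^{71r}$.
\end{proof}

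\subsection{The Kernel}

The matrix $-1_\cE(x-y)$ has norm $|\cE|$, which is too large for Theorem~\ref{thm:criterion}. We remove its large Fourier coefficients by a correction supported outside $\cE$.

\begin{lemma}\label{lem:kernel}
There is a matrix $h$ on $X$ that satisfies the hypotheses of Theorem~\ref{thm:criterion} with $\Theta=8\Lambda$ and has $h(x,y)=-1$ whenever $x-y\in\cE$.
\end{lemma}

\begin{proof}
Define $\phi_0$ by $\hat\phi_0=\hat1_\cE$ where $|\hat1_\cE|>\Lambda$, and $\hat\phi_0=0$ elsewhere. It is real and even. Let $m=4\lceil\lambda\rceil$. Lemma~\ref{lem:walk} gives $|X|^{-1}\sum_\chi\hat1_\cE(\chi)^m\le\omega^m$, so
\[
\max|\phi_0|\le\frac1{|X|}\sum_\chi|\hat\phi_0(\chi)|\le\Lambda(\omega/\Lambda)^m\le D^{-283}.
\]
Let $\phi$ equal $\phi_0$ outside $\cE$ and $0$ on $\cE$. Then $|\hat\phi-\hat\phi_0|\le|\cE|D^{-283}\le D^{-281}$ everywhere. Consequently
\begin{equation}\label{eq:phi}
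\max|\hat\phi|\le\alpha:=2D^2,\qquad\frac1{|X|}\sum_\chi|\hat\phi(\chi)|\le\beta:=2D^{-281}.
\end{equation}
Put $h(x,y)=(\phi-1_\cE)(x-y)$. Its entries lie in $[-1,1]$ and equal $-1$ when $x-y\in\cE$. Also $\|h\|=\max|\hat\phi-\hat1_\cE|\le\Lambda+1$.

It remains to prove~\eqref{eq:hyp}. Let $\Gamma$ be an anchored $(k,l)$-diagram with $v$ vertices, and fix the labels of its left and right vertices. Expand $[\Gamma]_h$ according to the set $F$ of edges that carry $\phi$, the other edges carrying $-1_\cE$. There are at most $2^{3v}$ sets $F$.

Call a component of $\Gamma-F$ \emph{free} if all its vertices are inner, and let $c$ be the number of free components. At least four edges of $F$ leave each of them, so $c\le|F|/2$. Fix the differences along the edges of $\Gamma-F$, which can be done in at most $\nu(\Gamma-F)$ ways. What remains is the sum of $\prod_{uv\in F}\phi(f(u)-f(v))$ over the translations of the free components.

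Expand each factor $\phi$ in characters. The sum over translations gives a factor $|X|^c$ and requires that the characters on the edges leaving each free component, oriented outwards, have trivial product. Choose $c$ edges of $F$ forming a forest that joins every free component to a nonfree one. The characters on these edges are determined by those on the other edges of $F$. By~\eqref{eq:phi} the sum has absolute value at most
\[
\alpha^c\beta^{|F|-c}\le(\alpha\beta)^{|F|/2}\le D^{-70|F|}.
\]

The graph $\Gamma-F$ is anchored at the left and right vertices together with the ends of the edges of $F$. Lemma~\ref{lem:label} gives $\nu(\Gamma-F)\le\Lambda^vD^{35(k+l)+70|F|}$. Summing over $F$, we obtain~\eqref{eq:hyp} with $\Theta=8\Lambda$ and $C_{k,l}=D^{35(k+l)}$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Lemma~\ref{lem:basic}. For the lower bound let $q\ge2$ be arbitrary, and apply the preceding two subsections to a fixed prime $q'\ge q$. Their assumption on $\lambda$ holds when $C$ is large. Implied constants below depend only on $q$.

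Join distinct $x,y\in X$ when $x-y\in\cE$. Lemma~\ref{lem:kernel} and Theorem~\ref{thm:criterion} give projections of trace $p=c_0/(8\Lambda)$ that are orthogonal on the edges of this graph. Since $\ln|X|\le4s\ln D=O(r\lambda^3)$, Lemma~\ref{lem:exact} gives operators $\rho_{x,c}$ with a number of colors
\[
J'\le\lambda^{O(r)}D^{1/2}=\lambda^{O(t)}(n/2t)^t .
\]
Rescale so that $\Tr\rho=1$. Since $\sum_c\rho_{x,c}=\rho$, there are POVMs $\{A_{x,c}\}_c\subset\cN$ with $\rho^{1/2}A_{x,c}\rho^{1/2}=\rho_{x,c}$. As the resource take $\psi=\rho^{1/2}\in L^2(\cN)$, with Alice acting by right multiplication and Bob by left multiplication. If Alice measures $\{A_{x,c}\}_c$ and Bob tests a projection $B\in\cN$, then the probability that she obtains $c$ and his test succeeds is $\Tr(B\rho_{x,c})$.

Put $\ell=\lceil\log_qJ'+r\log_q(eq\lambda)\rceil$. For large $\lambda$ we have $r\le\ell\le r\lambda<n$, and so $V_q(\ell,r)\le(eq\ell/r)^r\le(eq\lambda)^r$. By Gilbert's bound the colors can be encoded as words $z_c\in\Sigma^\ell$ at pairwise distance greater than $r$.

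The messages are the words $m\in\Sigma^{n-\ell}$. Embed $\Sigma$ in $\mathbb F_{q'}$, pad $m$ with zeros to length $n$, and let $\bar m$ be its image in $X$. Alice measures $\{A_{\bar m,c}\}_c$ and sends $(m,z_c)$. After at most $t$ errors Bob receives $(y,y')$ and recovers $c$ from $y'$. Any two messages within distance $t$ of $y$ are within distance $r$ of each other, so their images in $X$ are distinct and adjacent. The support projections of the corresponding operators $\rho_{\bar m,c}$ are therefore mutually orthogonal. Bob measures them and obtains the transmitted message with probability one.

The code has $q^{n-\ell}$ messages. Since $V_q(n,t)\ge(n/t)^t$ and $\lambda\le\ln(n/t)$,
\[
q^\ell\le q\,J'(eq\lambda)^r\le V_q(n,t)\,(\ln(n/t))^{O(t)} .\qedhere
\]
\end{proof}

\section{Discussion}

With unlimited commuting-operator entanglement, the optimal redundancy for $t=o(n)$ errors is $(1+o(1))$ times the Hamming redundancy, for classical and quantum messages over every fixed alphabet. For example, an EA qubit code correcting a fixed number $t$ of errors needs $(t/2+o(1))\log_2n$ redundant qubits, while quaternary BCH codes give about $(3t/4)\log_2n$ for large $t$. It follows that no converse valid for commuting operators can improve the leading term of the Hamming bound at high rate.

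The main limitation is the resource. We do not know whether the traces of Theorem~\ref{thm:criterion} can be approximated by matrix algebras, and Lemma~\ref{lem:exact} also uses an infinite-dimensional space. The theorem therefore gives no new $((n,K,d;c))$ code in the sense of~\cite{LA18}, and no new unassisted code. Whether finitely many ebits suffice remains open.

Our constants are large, and we have not tried to optimize them. The factor $(\ln(n/t))^{Ct}$ comes from the division into small subgraphs, the Fourier cutoff, and the conversion of projections into a code. It would be interesting to replace it by $C^t$. We also leave open the optimal rate at a given constant relative distance. Theorem~\ref{thm:criterion} applies to any confusability graph, so progress on that question would follow from sharper estimates for the planar sums.

\end{document}
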